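# Short Convergence Proofs for Two Penalty Techniques in Elliptic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

*Grossmann, Kunz and Meischner proved two convergence theorems for penalty methods in linear-quadratic elliptic control, one for the quadratic loss and one for a smoothed exact penalty. We give short proofs of both. For the quadratic loss, strong convergence follows from Cauchy's criterion, also under state constraints. Under control constraints alone, one error equation yields the rates for both methods and the eventual feasibility of the second, provided its weight is large enough relative to the multiplier. The same equation then gives the sharp orders $s$ and $s^{2/3}$ in the penalty parameter $s$.*

**AMS subject classifications:** 90C25, 49K20, 65K10

**Keywords:** Elliptic control problem, quadratic loss, smoothed exact penalty, monotonicity, order of convergence.

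## 1 Problem and Optimality Conditions

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with area $|\Omega|$, let $q,b,d\in L_\infty(\Omega)$ and let $\alpha>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $U:=L_2(\Omega)$. The state $y=Su\in H^1(\Omega)$ of a control $u\in U$ is the weak solution of

$$-\Delta y=u\quad\text{in }\Omega,\qquad y+\frac{\partial y}{\partial n}=0\quad\text{on }\partial\Omega .$$

We consider the problem

$$\hat J(u):=\frac12\|Su-q\|^2+\frac\alpha2\|u\|^2\to\min!\qquad\text{s.t. }u\in U_{ad}, \tag{1}$$

where either

$$U_{ad}:=\{u\in U:\ u\le b\ \text{ a.e.}\} \tag{2}$$

or

$$U_{ad}:=\{u\in U:\ u\le b,\ Su\le d\ \text{ a.e.}\}. \tag{3}$$

We always assume $U_{ad}\neq\emptyset$.

The main results of Grossmann/Kunz/Meischner [4] are their Theorems 2 and 3, on two penalty methods for (1). They are contained in Theorems 1 and 2 below, whose proofs use no result of [4]. The closest later work is by Grossmann/Winkler [5, 6] on mesh-independent estimates. In particular, [5] gives sharp bounds for the quadratic loss in semilinear boundary control. Our contribution is the short proofs, and we claim no priority for the improved orders. The step-by-step comparisons in Remarks 1 and 2 refer to [4] only, since the full texts of [5, 6] were not available to us.

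We use two textbook facts, both also used in [4].

* A continuous, strongly convex functional has exactly one minimizer on a nonempty closed convex subset of a Hilbert space. If the functional is differentiable, the minimizer satisfies the first-order variational inequality (see [11, Chapter 2]).
* The operator $S$ is bounded from $L_2(\Omega)$ to $L_\infty(\Omega)$ (see [11, Section 4.2]).

We fix $\kappa>0$ with $\|S^2u\|_\infty\le\kappa\|u\|$ for all $u\in U$. The bilinear form of the state equation is symmetric, so $S:U\to U$ is self-adjoint and

$$\hat J'(u)=Au-Sq,\qquad A:=\alpha I+S^2 .$$

Thus $(A\cdot,\cdot)$ is an inner product on $U$, and its norm satisfies $\|u\|_A^2\ge\alpha\|u\|^2$. Let $\bar u$ denote the solution of (1), and let $[t]_+:=\max\{0,t\}$. All pointwise statements are meant almost everywhere.

**Lemma 1** *In case (2), the Lagrange multiplier $\bar\lambda:=-\hat J'(\bar u)$ belongs to $L_\infty(\Omega)$ and satisfies*

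$$\bar\lambda\ge0,\qquad \bar\lambda\,(b-\bar u)=0. \tag{4}$$

**Proof:** We have $(\bar\lambda,u-\bar u)\le0$ for all $u\in U_{ad}$. The choice $u=\bar u-[-\bar\lambda]_+$ gives $\bar\lambda\ge 0$, and then $u=b$ gives the second relation. Where $\bar\lambda\ne0$ we therefore have $\bar u=b$, so there $\bar\lambda$ equals the bounded function $S(q-S\bar u)-\alpha b$. ■

## 2 Convergence of the Two Penalty Methods

For $s>0$, let $u(s)$ be the unique minimizer over $U$ of

$$\tilde J(u,s):=\hat J(u)+\int_\Omega\phi(u-b,s).$$

In case (3) the term $\int_\Omega\phi(Su-d,s)$ is added. The function $\phi$ satisfies $\partial_t\phi(t,s)=\psi(t/s)$. It is either the *quadratic loss*

$$\phi(t,s)=\frac1{2s}[t]_+^2,\qquad \psi(t)=[t]_+, \tag{5}$$

or Kaplan's *smoothed exact penalty* (see [3]) with a weight $\delta>0$,

$$\phi(t,s)=\delta\bigl(t+\sqrt{t^2+s^2}\bigr),\qquad \psi(t)=\delta\Bigl(1+\frac t{\sqrt{t^2+1}}\Bigr). \tag{6}$$

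Both functions $\psi$ are nonnegative, nondecreasing and Lipschitz continuous. Hence the penalty terms are finite, convex and Fréchet differentiable on $U$.

In case (2) we abbreviate

$$e:=u(s)-\bar u,\qquad \lambda:=\psi\bigl((u(s)-b)/s\bigr).$$

Stationarity of $u(s)$ means $\hat J'(u(s))=-\lambda$. Subtracting $\hat J'(\bar u)=-\bar\lambda$ gives the *error equation*

$$Ae=\bar\lambda-\lambda. \tag{7}$$

**Theorem 1** *For the quadratic loss (5), in both cases (2) and (3),*

$$\lim_{s\to0+}\|u(s)-\bar u\|=0 .$$

*In case (2), moreover,*

$$\|u(s)-\bar u\|\le\alpha^{-1/2}\|\bar\lambda\|_A\,s\qquad\forall s>0. \tag{8}$$

**Proof:** Write $\tilde J(u,s)=\hat J(u)+P(u)/s$. Here $P\ge0$ is convex and continuous and vanishes exactly on $U_{ad}$. Comparison with $\bar u$ gives

$$m(s):=\hat J(u(s))+P(u(s))/s\le\hat J(\bar u). \tag{9}$$

For $0<r<s$, strong convexity of $\tilde J(\cdot,s)$ at its minimizer gives

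$$m(r)\ge\tilde J(u(r),s)\ge m(s)+\frac\alpha2\|u(r)-u(s)\|^2 .$$

So $m(s)$ increases to a finite limit as $s\to0+$, and by Cauchy's criterion $u(s)$ converges in $U$ to some $u^*$. From (9) and $\hat J\ge0$ we get $P(u^*)=0$ and $\hat J(u^*)\le\hat J(\bar u)$. Hence $u^*=\bar u$.

In case (2), the relations (4) give $\bar\lambda=\psi\bigl((\bar u+s\bar\lambda-b)/s\bigr)$. Since $\psi$ is nondecreasing, it follows that $(\bar\lambda-\lambda)(e-s\bar\lambda)\le0$ pointwise. Integrating and using (7), we obtain

$$\|e\|_A^2\le s\,(Ae,\bar\lambda)\le s\,\|e\|_A\|\bar\lambda\|_A ,$$

which proves (8). ■

**Remark 1** Theorem 1 contains [4, Theorem 2], which has the order $s^{1/2}$ in place of (8). The proof there extracts weakly convergent subsequences and identifies their limit by lower semicontinuity. It then recovers strong convergence from a compact embedding and the Radon–Riesz theorem. For the rate it uses a saddle point inequality, an estimate of the constraint violation, a projection onto $U_{ad}$ and a local Lipschitz bound. None of these steps is needed above.

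The ingredients of our proof are classical. Monotonicity of the optimal values is standard in penalty theory [1], and the Cauchy argument follows the usual proof of the projection theorem. The identity $\bar\lambda=[\bar\lambda+(\bar u-b)/s]_+$ is the form of complementarity used in augmented Lagrangian and active set methods, see [8]. □

We now turn to the second penalty. As in [4] (see Remark 3 there), it is applied to control constraints only.

**Theorem 2** *Let $U_{ad}$ be given by (2) and the penalty by (6). If $\delta\ge\frac12\|\bar\lambda\|_\infty$, then*

$$\|u(s)-\bar u\|\le\bigl(\delta|\Omega|\,s/\alpha\bigr)^{1/2}\qquad\forall s>0. \tag{10}$$

*If $\delta>\|\bar\lambda\|_\infty$, then in addition $u(s)<b$ a.e., and so $u(s)\in U_{ad}$, whenever*

$$0<s<s_*:=\frac{\alpha\,(\delta-\|\bar\lambda\|_\infty)^2}{\kappa^2\,\delta\,|\Omega|}.$$

**Proof:** Put $t:=u(s)-b$, so that $e=t+(b-\bar u)$. By (4) we have $(\bar\lambda-\lambda)(b-\bar u)=-\lambda(b-\bar u)\le0$. Since $|\bar\lambda-\delta|\le\delta$, we obtain pointwise

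$$(\bar\lambda-\lambda)\,e\le(\bar\lambda-\lambda)\,t=(\bar\lambda-\delta)\,t-\frac{\delta t^2}{\sqrt{t^2+s^2}}\le\delta|t|-\frac{\delta t^2}{|t|+s}=\frac{\delta s|t|}{|t|+s}\le\delta s .$$

Integration and (7) give $\alpha\|e\|^2\le(Ae,e)\le\delta|\Omega|s$, which is (10).

On the set where $u(s)\ge b$ we have $\lambda\ge\delta$ and $e\ge0$. There (7) and (10) yield

$$\delta\le\lambda=\bar\lambda-\alpha e-S^2e\le\|\bar\lambda\|_\infty+\kappa\bigl(\delta|\Omega|\,s/\alpha\bigr)^{1/2}.$$

If $\delta>\|\bar\lambda\|_\infty$ and $s<s_*$, the right-hand side is smaller than $\delta$. The set then has measure zero. ■

**Remark 2** Theorem 2 contains [4, Theorem 3], which asserts convergence for $\delta>\frac12\|\bar\lambda\|_\infty$, and eventual feasibility with the order $s^{1/2}$ for $\delta>\|\bar\lambda\|_\infty$.

The argument in [4] passes in turn through weak convergence, strong convergence, uniform convergence of the approximate multipliers, identification of their limit and feasibility. It reaches the rate last. We prove the rate first, without knowing feasibility. Convergence is then immediate, and feasibility needs only the sign of $e$ on the set $\{u(s)\ge b\}$. This also avoids a delicate step: uniform convergence of the multipliers requires uniform convergence of the controls, while at that point of [4] only their $L_2$-convergence has been shown.

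Subtracting optimality conditions and testing with the error is the standard technique for regularized variational inequalities, see [2] and [7, Theorem 3.10]. Related finite-dimensional estimates for other smoothed exact penalties are given in [9, 10]. □

## 3 Uniform Error Estimates

Both theorems of [4] are now proved. As a supplement, we show that (7) also gives the sharp orders, even in the maximum norm.

**Theorem 3** *Let $U_{ad}$ be given by (2). There is a constant $c$, independent of $s>0$, such that*

* *$\|u(s)-\bar u\|_\infty\le c\,s$ for the penalty (5);*
* *$\|u(s)-\bar u\|_\infty\le c\,s^{2/3}$ for the penalty (6) with $\delta\ge\frac12\|\bar\lambda\|_\infty$.*

**Proof:** Put $\varepsilon:=s\|\bar\lambda\|_\infty$ for (5) and $\varepsilon:=(\delta s^2)^{1/3}$ for (6). Then

$$\psi(-\varepsilon/s)\le\varepsilon,\qquad\psi(\varepsilon/s)\ge\|\bar\lambda\|_\infty-\varepsilon. \tag{11}$$

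This is clear for (5). For (6) it follows from

$$2\delta-\psi(\tau)=\psi(-\tau)=\frac{\delta}{\sqrt{\tau^2+1}\,\bigl(\sqrt{\tau^2+1}+\tau\bigr)}\le\frac\delta{\tau^2}\qquad\forall\tau>0. \tag{12}$$

We now combine (4), (7) and (11). Where $e>\varepsilon$, either $\bar\lambda=0$, or $\bar u=b$ and $\lambda\ge\psi(\varepsilon/s)$. In both cases $Ae\le\varepsilon$. Where $e<-\varepsilon$, we have $u(s)-b<-\varepsilon$ and hence $Ae\ge-\lambda\ge-\varepsilon$. Thus

$$e\cdot Ae\le\varepsilon|e|\qquad\text{where }|e|>\varepsilon. \tag{13}$$

Elsewhere $e\cdot Ae\le\varepsilon|Ae|$. Integration gives

$$\alpha\|e\|^2\le\varepsilon|\Omega|^{1/2}(1+\|A\|)\,\|e\| ,$$

so $\|e\|$ is at most a fixed multiple of $\varepsilon$. Where $|e|>\varepsilon$, (13) also gives $\alpha|e|\le\varepsilon+|S^2e|\le\varepsilon+\kappa\|e\|$. Hence $\|e\|_\infty$ is at most a fixed multiple of $\varepsilon$ too. ■

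## 4 Examples

The following examples, both for case (2), show that neither exponent in Theorem 3 can be increased, even in the $L_2$-norm.

**Example 1** For the quadratic loss we have $0\le s\lambda=[u(s)-b]_+\le|e|$. With (7) and (8) this gives

$$\|e\|/s\ge\|\lambda\|=\|\bar\lambda-Ae\|\to\|\bar\lambda\|\qquad\text{for }s\to0+.$$

So the order is exactly $s$ whenever $\bar\lambda\ne0$. This holds for $q=0$ and $b=-1$, where $\bar\lambda=-A\bar u\neq0$.

**Example 2** Take the smoothed exact penalty with any $\delta>0$, and let $q=b=0$. Then $\bar u=\bar\lambda=0$, and Theorem 3 gives $e\ge-cs^{2/3}$ with some $c>0$. The identity in (12) shows that $\psi(-\tau)\ge\delta/(2\tau^2+2)$ for $\tau>0$. Hence, by (7),

$$|Ae|=\psi(e/s)\ge\psi(-cs^{-1/3})\ge\frac{\delta\,s^{2/3}}{2(c^2+1)}\qquad\text{a.e. in }\Omega,\quad 0<s\le1 .$$

Since $\|Ae\|\le\|A\|\,\|e\|$, the order is exactly $s^{2/3}$. The linear order observed for this penalty in the experiments of [4] therefore does not hold for all data of the continuous problem.

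## References

[1] Fiacco, A.V.; McCormick, G.P. (1968) *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley, New York.

[2] Glowinski, R.; Lions, J.-L.; Trémolières, R. (1981) *Numerical Analysis of Variational Inequalities.* North-Holland, Amsterdam.

[3] Grossmann, C.; Kaplan, A.A. (1979) *Strafmethoden und modifizierte Lagrangefunktionen in der nichtlinearen Optimierung.* Teubner, Leipzig.

[4] Grossmann, C.; Kunz, H.; Meischner, R. (2009) Elliptic control by penalty techniques with control reduction. In: *System Modeling and Optimization*, IFIP Adv. Inf. Commun. Technol., vol. 312, Springer, Berlin, 251–267.

[5] Grossmann, C.; Winkler, M. (2012) A mesh-independence principle for quadratic penalties applied to semilinear elliptic boundary control. *Schedae Informaticae*, vol. 21, 9–26.

[6] Grossmann, C.; Winkler, M. (2013) Mesh-independent convergence of penalty methods applied to optimal control with partial differential equations. *Optimization*, vol. 62, 629–647.

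[7] Gwinner, J. (2021) An optimization approach to parameter identification in variational inequalities of second kind – II. arXiv:2012.15261.

[8] Hintermüller, M.; Ito, K.; Kunisch, K. (2003) The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, vol. 13, 865–888.

[9] Li, M.; Grigas, P.; Atamtürk, A. (2023) On the softplus penalty for constrained convex optimization. arXiv:2305.12603.

[10] Tatarenko, T.; Nedić, A. (2018) A smooth inexact penalty reformulation of convex problems with linear constraints. arXiv:1808.07749.

[11] Tröltzsch, F. (2010) *Optimal Control of Partial Differential Equations: Theory, Methods and Applications.* American Mathematical Society, Providence.
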